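# The Critical Noise for Formulas of Even Fan-In, and Recursive Reconstruction with Biased Rules

Claude

*Autonomous unpublished manuscript*

**Abstract**

A noisy formula is a tree of Boolean gates with at most $d$ inputs, in which each gate flips its output independently with probability $\epsilon$. The critical noise for computing all Boolean functions by such formulas is known for odd $d$ and for $d=2$. We find it for every even $d\ge4$. Computation with error bounded away from $1/2$ is possible if and only if $\epsilon<\beta_d$, where $\beta_d$ is an explicit algebraic number; for example, $\beta_4\approx0.1973$. The optimal construction runs a threshold gate near a biased fixed point. The same gate tolerates more noise than recursive majority in the reconstruction problem on every periodic tree with an even number of leaves per period, provided the leaf labels first pass through a suitable asymmetric channel. On the binary tree we show that the resulting value, $(3-\sqrt5)/8$, is the critical noise for all one-bit algorithms.

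## 1 Introduction and Main Results

A *formula of fan-in $d$* is a finite rooted tree whose leaves carry variables or constants, and whose internal vertices carry arbitrary Boolean gates with at most $d$ inputs. A variable may appear at many leaves. In the *$\epsilon$-noisy* formula, each gate flips its output with probability $\epsilon\le1/2$, independently of the other gates. Throughout, bits take the values $\pm1$, and $\theta=1-2\epsilon$.

Von Neumann [12] showed that a small amount of noise does not prevent computation. Pippenger [13] showed that formulas tolerate only noise bounded away from $1/2$. Put

$$\mu_d=2^{1-d}\Big\lceil\frac d2\Big\rceil\binom d{\lceil d/2\rceil}.$$

For odd $d\ge3$ the critical noise is $\beta_d=(1-1/\mu_d)/2$, by Hajek and Weller [8] for $d=3$ and by Evans and Schulman [7] in general. For $d=2$ it is $(3-\sqrt7)/4$, by Evans and Pippenger [5] and Unger [14]. These papers leave even $d\ge4$ open. As far as we know, the best bounds in that case have been the values at $d-1$ and $d+1$.

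The constant $\mu_d$ also governs recursive reconstruction. Let $T$ be a finite tree whose $d$ leaves all lie at level $h$. Let $T_n$ be the periodic tree made of $n$ layers of copies of $T$. The root gets a uniform label, and the label is flipped along each edge independently with probability $\epsilon$. Mossel [11] proved that a symmetric rule, applied recursively to the copies of $T$, can recover the root with advantage bounded away from zero exactly when $\mu_d\theta^h>1$. Here *symmetric* means that negating all inputs negates the output (see [10] on this assumption). On a regular tree, Lemma 2.3 of [11] turns the recursion for such a rule into the recursion for a noisy formula, which explains the common constant.

For even $d$ we have $\mu_d=\mu_{d-1}$, so a symmetric rule gains nothing from its last input. We show that a biased rule does gain from it, and for formulas we determine exactly how much.

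**Definitions 1.1:**

1. *Reliable computation is possible* for $d$ and $\epsilon$ if the following holds for some $\delta>0$. Every Boolean function has an $\epsilon$-noisy formula of fan-in $d$ which is correct with probability at least $1/2+\delta$ on every input.

2. In a *one-bit algorithm* on $T_n$, each leaf sends a bit which is a function of its label. The root of each copy of $T$ sends a function of the $d$ bits sent by the leaves of that copy. These functions may use independent randomness, and may depend on the vertex and on $n$. A sequence of such algorithms *solves the reconstruction problem* if, for some $\delta>0$ and all $n$, the root of $T_n$ sends its own label with probability at least $1/2+\delta$.

3. For even $d$, let
$$m(x)=-\frac{\mu_d}d+\mu_d\int_0^x(1+y)(1-y^2)^{d/2-1}\,dy.\tag{1}$$
This is the mean output of the gate "more than half of the inputs are $+1$" on independent inputs of mean $x$.

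**Theorem 1.2:** *Let $d\ge4$ be even. Let $a$ be the unique root in $(0,1)$ of $m(a)+a\,m'(a)=0$, and set*

$$\theta_d=\frac1{m'(a)},\qquad\beta_d=\frac{1-\theta_d}2.\tag{2}$$

*Reliable computation by $\epsilon$-noisy formulas of fan-in $d$ is possible if and only if $\epsilon<\beta_d$.*

*Moreover, for $\epsilon\ge\beta_d$, the best worst-case advantage with which a function depending on $n$ variables can be computed tends to $0$ as $n\to\infty$, uniformly over functions. For $\beta_d<\epsilon<1/2$ it is $O\big(n^{-\log_d(\theta_d/\theta)}\big)$.*

At $d=2$, formula (2) gives the known value $(3-\sqrt7)/4$. The first few critical values are as follows, with the new ones in bold.

| $d$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $\beta_d$ | 0.0886 | 0.1667 | **0.1973** | 0.2333 | **0.2498** | 0.2714 | **0.2821** |

For every even $d\geq4$ we have $\beta_{d-1}<\beta_d<\beta_{d+1}$, and $1/\theta_d=\mu_d\big(1+\frac3{8d}+O(d^{-2})\big)$.

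For biased bits the two problems separate. Gate noise pulls both conditional means of a bit towards $0$, while broadcast noise pulls them towards each other. A different fixed point of the same gate is therefore relevant to reconstruction.

**Theorem 1.3:** *Let $d\ge2$ be even, let $\tilde a$ be the root in $(0,1)$ of $m(x)=-x$, and set $\Lambda_d=m'(\tilde a)$. Then $\Lambda_d>\mu_d$, and the following hold.*

1. *For every $T$ with all $d$ leaves at level $h$, one-bit algorithms solve the reconstruction problem whenever $\Lambda_d\theta^h>1$. They can use the same deterministic rule in every copy of $T$, with randomness only at the leaves of $T_n$.*
2. *On the binary tree ($d=2$, $h=1$), no one-bit algorithms solve it when $\Lambda_2\theta<1$. Thus the critical noise is $(3-\sqrt5)/8$.*

On the binary tree, the critical noise is $0$ for symmetric rules [11] and $(2-\sqrt2)/4$ for unrestricted algorithms [4]. Jain, Koehler, Liu and Mossel [10] proved that level-dependent algorithms with bounded memory fall strictly short of the latter value.

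The main work is the upper bound in Theorem 1.2, which must cover all gates fed by inputs with different biases. Following Boppana [1] and Unger [14], we measure a signal with a weight that depends on its bias. The new point is the choice of weight. It is obtained by replacing three arcs of the parabola $1-x^2$ by chords. Convexity then reduces every gate to an unweighted sum of bits, to which an inequality of Hoeffding [9] applies. Biased fixed points were used earlier by Valiant [15] and in [5], and the lower bound follows the compute-and-restore scheme of [12].

Section 2 collects facts about threshold gates. Sections 3 and 4 prove the lower and upper bounds of Theorem 1.2. Section 5 proves Theorem 1.3, and Section 6 discusses what remains open.

## 2 Threshold Gates

For $x\in[-1,1]^d$, let $X_1,\dots,X_d$ be independent bits with means $x_1,\dots,x_d$. Write $S=\sum X_i$ and $M=\sum x_i$. We extend a gate $g$ to the multilinear function $g(x)=\mathbf Eg(X)$. Then

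$$\mathbf E[g(X)(X_i-x_i)]=(1-x_i^2)\,\partial_ig(x).\tag{3}$$

Once the variables of a formula are fixed, the inputs of each gate are independent. If they have means $x$, the output has mean $\theta g(x)$.

From now on $d$ is even. For odd $j$ with $|j|\le d-1$, let $g_j=\operatorname{sign}(S-j)$ and $m_j(y)=g_j(y,\dots,y)$. Since $\partial_ig_j=\mathbf P[S-X_i=j]$,

$$m_j'(y)=\frac{d!}{(r-1)!\,s!}\Big(\frac{1+y}2\Big)^{r-1}\Big(\frac{1-y}2\Big)^s,\qquad r=\frac{d+1+j}2,\quad s=d-r.\tag{4}$$

Also $m_1(0)=-2^{-d}\binom d{d/2}=-\mu_d/d$, so $m_1$ is the function $m$ in (1).

**Lemma 2.1:** *The function $\chi(x)=m(x)+xm'(x)$ has a unique zero $a$ in $(0,1)$, and it is positive on $(a,1)$. Moreover,*

$$a<\frac1{2d},\qquad\theta_d\,m(a)=-a,\qquad\mu_{d-1}<\frac1{\theta_d}<\mu_{d+1}.$$

*For $d\ge4$ we also have $d\theta_d^2\le\frac9{16}+\frac d4$.*

**Proof:** We have $m''/m'=(1-(d-1)x)/(1-x^2)$, and hence

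$$\chi'(x)=m'(x)\,\frac{2+x-(d+1)x^2}{1-x^2}.$$

So $\chi'$ changes sign at most once in $(0,1)$, from positive to negative. Since $\chi(0)<0<\chi(1)$, the first claim follows.

The function $m'$ increases on $[0,1/(d-1)]$, so $\chi(x)>\mu_d(2x-1/d)$ for $0<x\le1/(d-1)$. This gives $a<1/(2d)$. Therefore $\mu_d<m'(a)\le\mu_d(1+a)<\mu_d(1+1/d)=\mu_{d+1}$. The identity $\theta_dm(a)=-a$ restates $\chi(a)=0$.

The standard bound $\binom d{d/2}\ge2^d/\sqrt{2d}$ gives $d\theta_d^2<2$, which proves the last claim for $d\ge6$. For $d=4$,

$$\chi(x)=\tfrac32\big(2x+\tfrac32x^2-\tfrac43x^3-\tfrac54x^4\big)-\tfrac38$$

is negative at $1/10$. Hence $m'(a)>m'(1/10)>8/5$, and $4\theta_4^2<25/16$. □

On $[0,1/d]$ we have $m'=\mu_d(1+O(1/d))$, so $a=1/(2d)+O(d^{-2})$. Substituting this into $m'(a)=\mu_d(1+a)(1-a^2)^{d/2-1}$ gives the expansion stated after Theorem 1.2.

## 3 The Lower Bound

Let $d\ge4$ and $0<\epsilon<\beta_d$; the case $\epsilon=0$ is trivial. The noisy gate $-g_1$ has output mean $G(x)=-\theta g_1(x)$. The function $G$ is symmetric, and its partial derivatives lie in $[-\theta,0]$. They are negative on $(-1,1)^d$. Applying this gate to $d$ copies of one subformula acts on the mean by the decreasing map $R(x)=-\theta m(x)$.

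**Lemma 3.1:** *There are points $-\theta\le z_-<z<z_+\le\theta$ such that $R(z)=z$ and $R(z_\pm)=z_\mp$. The even iterates of $R$ converge to $z_+$ uniformly on compact subsets of $(z,z_+]$, and to $z_-$ uniformly on compact subsets of $[z_-,z)$.*

**Proof:** The increasing function $x+\theta m(x)$ is negative at $a$, because $\theta>\theta_d$. It is positive at $1$. So its zero $z$ lies in $(a,1)$, and $\chi(z)>0$. As $m(z)=-z/\theta$, this says that $R'(z)<-1$.

Thus the increasing map $R\circ R$ lies above the diagonal just to the right of $z$. It lies below the diagonal at $1$. Let $z_+$ be its least fixed point above $z$, and let $z_-=R(z_+)$. The convergence follows by monotonicity. □

Write $I=[z_-,z_+]$. A *coin* is a formula without variables. Let $C$ be the closure of the set of means of coins. Then $C=-C$, and $C$ is closed under $G$. It contains $\pm\theta$, and chains of identity gates show that it contains $0$.

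**Lemma 3.2:** $I\subset C$.

**Proof:** For $y\in I$, let $\ell(y)$ be the length of the shortest interval which contains $y$ and has both endpoints in $C$. Write $y=R(y')$ with $y'\in I$, and let $[u,v]$ be that interval for $y'$.

Change the arguments of $G$ from $u$ to $v$, one at a time. This leads from $R(u)\ge y$ to $R(v)\le y$ through points of $C$, in steps of size at most $\theta(v-u)$. Hence $\ell(y)\le\theta\ell(y')$, and so $\sup_I\ell=0$. □

**Proposition 3.3:** *Reliable computation is possible for $\epsilon<\beta_d$.*

**Proof:** We represent $\pm1$ by means close to $z_\pm$. Suppose first that there are coins with every mean in $C$. We build three devices.

*Input.* The map $D(x)=G(x,z,\dots,z)$ is affine, fixes $z$, and has slope in $(-1,0)$. For a large even $k$, the iterate $D^k$ sends $+1$ into $(z,z_+)$ and $-1$ into $(z_-,z)$.

*NAND.* Put $y_\pm=D^k(z_\pm)$. For a large even $k$,

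$$G(y_+,z,z,\dots,z)<z<G(y_+,z,z_-,\dots,z_-).$$

So $G(y_+,z,c,\dots,c)=z$ for some $c\in(z_-,z)$. Define $Q(x,x')=G(D^kx,D^kx',c,\dots,c)$. By strict monotonicity, $Q(z_+,z_+)$ lies in $(z_-,z)$. The other three values $Q(z_\pm,z_\pm)$ lie in $(z,z_+)$.

*Output.* The noisy majority of a bit of mean $x$ and two coins of means $-z$ and $0$ has mean $\theta(x-z)/2$. This is positive at $z_+$ and negative at $z_-$.

These are finitely many strict inequalities. They survive if we use actual coins with nearby means, and replace $z_\pm$ by arbitrary points of small closed neighborhoods $U_\pm$. By Lemma 3.1, a fixed even iterate of $R$ takes the results of the first two devices into the correct one of $U_+$ and $U_-$.

Write a given function as a NAND formula. Replace each leaf and each gate by the corresponding device, followed by this iterate. By induction, every subformula is represented by a mean in the correct neighborhood. The output device then gives an advantage which does not depend on the function. □

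## 4 The Upper Bound

Throughout this section $d\ge4$ is even. Set

$$b=1-da,\qquad t=a+b=1-(d-1)a.$$

By Lemma 2.1, $a<1/2<b<t<1$. Let $V=\{x:|x|=a\text{ or }b\le|x|<1\}$. The upper bound rests on two sharp estimates for the mean deviation of a sum of bits.

**Proposition 4.1:** *For every $x\in V^d$,*

$$\theta_d\,\mathbf E|S-M|\le1-a^2,\tag{5}$$

$$\theta_d\,\mathbf E|S-M\pm t|\le1+ab.\tag{6}$$

*If equality holds in one of these, then at least $d-1$ coordinates of $x$ equal $a$, or at least $d-1$ coordinates equal $-a$.*

### 4.1 Mean Deviations

**Lemma 4.2** (Hoeffding [9]): *Let $x\in(-1,1)^d$. Replacing some of the $x_i$ by their average does not decrease $\mathbf E|S-c|$. If $|c|<d$, the increase is strict unless these $x_i$ were already equal.*

**Proof:** As a function of $x_1$ and $x_2$, the quantity $\mathbf E|S-c|$ is affine in $x_1+x_2$ and $x_1x_2$. With $Y=X_3+\dots+X_d$, the coefficient of $x_1x_2$ is

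$$\tfrac14\mathbf E\big[\,|Y+2-c|-2|Y-c|+|Y-2-c|\,\big].$$

This is nonnegative, and it is positive when $|c|<d$. Moving two coordinates towards each other with their sum fixed increases their product. Finitely many such moves reach the average. □

For $\tau\in\{0,t\}$, define

$$L_j(x)=\mathbf E[g_j(X)(S-M-\tau)],\qquad H_j(y)=L_j(y,\dots,y).$$

If $M+\tau\in[j-1,j+1]$, then $\mathbf E|S-M-\tau|=L_j(x)$. If $|M+\tau|\ge d$, then $\mathbf E|S-M-\tau|=\tau$.

**Lemma 4.3:** *We have*

$$H_j(y)=(1-y^2)m_j'(y)-\tau m_j(y),\qquad H_j'(y)=m_j'(y)\big(j-\tau-(d+1)y\big).\tag{7}$$

*Suppose that $u$ and $y^*=(j-\tau-u)/d$ lie in $(-1,1)$. Then $y\mapsto L_j(u,y,\dots,y)$ has its unique maximum on $(-1,1)$ at $y^*$, and the maximum equals $H_j(y^*)$.*

**Proof:** The first identity follows from (3). Let $Y=S-X_i$ and $e=\mathbf P[Y>j]-\mathbf P[Y<j]$. Then

$$\partial_i\mathbf E[g_jS]=e+j\,\mathbf P[Y=j],\qquad\mathbf Eg_j=e+x_i\,\mathbf P[Y=j].$$

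Therefore

$$\partial_iL_j=\mathbf P[S-X_i=j]\,(j-\tau-M-x_i).\tag{8}$$

Summing over $i$ gives the second identity. By (8), the derivative of $L_j(u,y,\dots,y)$ in $y$ has the sign of $j-\tau-u-dy$. Integrating (8) in the first coordinate gives

$$L_j(u,y,\dots,y)-H_j(y)=\frac{m_j'(y)}d\,(u-y)(j-\tau-u-dy),$$

which vanishes at $y^*$. □

By (7) and Lemma 2.1, $\theta_dH_1(a)$ equals $1-a^2$ when $\tau=0$, and $1+ab$ when $\tau=t$. In both cases we must therefore show that $\mathbf E|S-M-\tau|\le H_1(a)$. The next two lemmas dispose of the thresholds $j\ne1$.

**Lemma 4.4:** *Let $\tau=0$ and $0<u<1$. Then $H_j((j-u)/d)$ is maximal only at $j=1$.*

**Proof:** Put $\alpha=(1+u)/2$ and $\varphi_\alpha(r)=(r-\alpha)^r/(r-1)!$. With $r,s$ as in (4),

$$H_j\Big(\frac{j-u}d\Big)=\frac{4\,d!}{d^{\,d+1}}\,\varphi_\alpha(r)\,\varphi_{1-\alpha}(s+1).$$

For integers $r\ge1$ and $0<\alpha<1$, define

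$$\gamma(r-\alpha)=\frac{\varphi_\alpha(r+1)}{\varphi_\alpha(r)}=\frac{(r+1-\alpha)^{r+1}}{r(r-\alpha)^r}.$$

The logarithmic derivative in $\alpha$ is $\alpha/((r-\alpha)(r+1-\alpha))>0$. For $r\ge2$, the limit at $(r,\alpha)=(r,1)$ and the limit at $(r-1,0)$ both equal $(r/(r-1))^r$. Hence $\gamma$ is strictly decreasing.

Passing from $j$ to $j+2$ multiplies $H_j((j-u)/d)$ by $\gamma(r-\alpha)/\gamma(s-1+\alpha)$. The first argument exceeds the second by $j+1-u$. So this factor is greater than $1$ for $j\le-1$, and less than $1$ for $j\ge1$. □

**Lemma 4.5:** *Let $\tau=t$. Then $H_j(y)<H_1(a)$ for all $j\ne1$ and all $y\in[-1,1]$.*

**Proof:** By (7), $H_j$ attains its maximum $H_j^*$ at $y_j=(j-t)/(d+1)$. We compare consecutive maxima.

Fix $j\le d-3$, take $r,s$ from (4), and put $v=(j+1-t)/d$. The gates $g_j$ and $g_{j+2}$ differ only when $S=j+1=dv+t$. Hence $H_j(v)=H_{j+2}(v)$. Also

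$$v-y_j=\frac{1+v}{d+1},\qquad y_{j+2}-v=\frac{1-v}{d+1}.\tag{9}$$

Writing $\eta=(1-\lambda)/(d+1)$ and integrating (7), we get

$$H_j^*-H_j(v)=\frac1{d+1}\int_0^1\lambda\,(1+v)^2\,m_j'\big(v-\eta(1+v)\big)\,d\lambda,$$

$$H_{j+2}^*-H_j(v)=\frac1{d+1}\int_0^1\lambda\,(1-v)^2\,m_{j+2}'\big(v+\eta(1-v)\big)\,d\lambda.$$

Note that $d(1+v)/2=r-t/2$ and $d(1-v)/2=s+t/2$. By (4), the ratio of the first integrand to the second is

$$\rho=\frac{\psi(r,\,r-t/2)}{\psi(s,\,s+t/2)},\qquad\text{where }\ \psi(\xi,p)=\xi p\Big(1+\frac wp\Big)^{-\xi},\quad w=\frac{d\eta}{1-\eta}\in[0,1].$$

For fixed $w$,

$$\partial_p\log\psi\ge\frac1p,\qquad\partial_\xi\log\psi\ge\frac1\xi-\frac1p.\tag{10}$$

*Suppose $j\le-1$, so that $r\le s$.* By (10), $\psi$ increases in the direction $(1,1)$. Thus

$$\rho\le\frac{\psi(s,s-t/2)}{\psi(s,s+t/2)}\le\frac{2s-t}{2s+t}<1.$$

For $j=-1$ we have $2s=d$, and this gives $1-\rho\ge1/(d+1)$.

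*Suppose $j\ge1$, so that $r\ge s+2\ge3$.* On the segment from $(s,s+t/2)$ to $(r,r-t/2)$ we have $p\ge5\xi/6$. Parametrize this segment by $[0,1]$. By (10), the derivative of $\log\psi$ along it is at least

$$\frac{r-s}\xi-\frac tp\ge\frac4{5r}.$$

Hence $\rho>1$. For $j=1$ we get $\rho\ge1+\frac8{5(d+2)}\ge1+\frac1d$, and so $1-1/\rho\ge1/(d+1)$.

It follows that $H_j^*$ increases up to $j=1$ and decreases afterwards. It also follows that, for every $j\ne1$,

$$H_1^*-H_j^*\ \ge\ \frac1{d+1}\,\min_{v\in\{-t/d,\ (2-t)/d\}}\big(H_1^*-H_1(v)\big).\tag{11}$$

To finish, we use

$$H_1^*-H_1(y)=(d+1)\int_{y_1}^y(y'-y_1)\,m'(y')\,dy'.$$

Both points $v$ in (11) lie in $[-1/d,\,3/(2d)]$. On that interval $m'\ge\mu_d(1-\frac1d)(1-\frac9{8d})>\mu_d/2$. By (9), both points are at distance at least $1/(d+1)$ from $y_1$. So the right side of (11) is at least $\mu_d/(4(d+1)^2)$.

On the other hand, $a-y_1=2a/(d+1)<1/(d(d+1))$, and $m'\le9\mu_d/8$ on $[0,a]$. Therefore

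$$H_1^*-H_1(a)<\frac{9\mu_d}{16d^2(d+1)}\le\frac{\mu_d}{4(d+1)^2},$$

because $9(d+1)\le4d^2$ for $d\ge4$. □

**Proof of Proposition 4.1:** We begin with (5), so $\tau=0$. By (7), $H_1$ is strictly increasing on $[0,a]$.

Suppose that all $|x_i|=a$. By symmetry we may assume $M\ge0$. Lemma 4.2 gives $\mathbf E|S-M|\le H_1(M/d)\le H_1(a)$. Equality requires all $x_i=a$.

Otherwise we may assume that $u=x_1\ge b$. Average the other coordinates. By Lemmas 4.2, 4.3 and 4.4, for the appropriate $j$,

$$\mathbf E|S-M|\le H_j\Big(\frac{j-u}d\Big)\le H_1\Big(\frac{1-u}d\Big)\le H_1(a).$$

The last step uses $(1-b)/d=a$. Equality requires $j=1$, $u=b$ and $x_2=\dots=x_d=a$.

For (6) it suffices, by symmetry, to treat $\mathbf E|S-M-t|$. Take $\tau=t$. If $M+t\notin[0,2]$, Lemma 4.2 bounds this quantity by $t$ or by some $H_j(y)$ with $j\ne1$. Both are less than $H_1(a)$, by Lemma 4.5 and because $t<1<H_1(a)$.

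Now let $M+t\in[0,2]$. Since $y_1<a$, the function $H_1$ is strictly decreasing on $[a,1]$. If all $x_i\ge a$, then

$$\mathbf E|S-M-t|\le H_1(M/d)\le H_1(a),$$

with equality only if all $x_i=a$. Otherwise we may assume that $u=x_1\le-a$. Then $(1-t-u)/d\ge a$, and Lemmas 4.2 and 4.3 give

$$\mathbf E|S-M-t|\le H_1\Big(\frac{1-t-u}d\Big)\le H_1(a).$$

Equality requires $u=-a$ and $x_2=\dots=x_d=a$. □

### 4.2 An Invariant Convex Set

Define the even concave function

$$W(x)=\begin{cases}1-a^2&\text{if }|x|\le a,\\1+ab-t|x|&\text{if }a\le|x|\le b,\\1-x^2&\text{if }b\le|x|\le1.\end{cases}$$

Let $\bar x=\max(b,\theta_d)<1$, and let

$$K=\{(x,\delta):|x|\le\bar x,\ |\delta|\le W(x)\}.$$

One should think of $x$ as the mean of a wire, and of $\delta$ as an infinitesimal change in that mean. The extreme points of $K$ are the points $(x,\pm(1-x^2))$ with $x\in V$ and $|x|\le\bar x$. We call the four with $|x|=a$ the *corners*.

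**Proposition 4.6:** *For every gate $g$ with $d$ inputs and all $(x_1,\delta_1),\dots,(x_d,\delta_d)\in K$,*

$$\theta_d\,\Big|\sum_i\delta_i\,\partial_ig(x)\Big|\le W\big(\theta_d\,g(x)\big).\tag{12}$$

*The inequality is strict if none of the $(x_i,\delta_i)$ is a corner.*

**Proof:** The pair $\big(\theta_dg(x),\ \theta_d\sum_i\delta_i\partial_ig(x)\big)$ is affine in each $(x_i,\delta_i)$ separately. Since $K$ is convex, it is enough to prove (12) at extreme points.

Negating the $i$-th argument of $g$ replaces $(x_i,\delta_i)$ by $(-x_i,-\delta_i)$. So we may assume that $\delta_i=1-x_i^2$ for all $i$. By (3), the sum in (12) is then

$$A=\mathbf E[g(X)(S-M)].$$

After negating $g$ if necessary, $A\ge0$. Let $z=\theta_dg(x)$. There are three cases.

- If $|z|\le a$, then $\theta_dA\le W(z)$ by (5).
- If $a\le|z|\le b$, then by (6),
$$\theta_dA+t|z|=\theta_d\,\mathbf E\big[g(X)(S-M+t\operatorname{sign}z)\big]\le1+ab.$$
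- If $|z|\ge b$, then $\theta_d^2A^2\le d(\theta_d^2-z^2)$ by Cauchy–Schwarz. The function $(1-z^2)^2+dz^2$ increases with $z^2$, and $z^2>1/4$. So Lemma 2.1 gives $d(\theta_d^2-z^2)<(1-z^2)^2$.

This proves (12). Give each extreme point $(x,\delta)$ the *type* $x\operatorname{sign}\delta$. By Proposition 4.1, equality at extreme points requires $d-1$ inputs of type $a$, or $d-1$ inputs of type $-a$.

Now suppose that equality holds and that no input is a corner. An input inside one of the two horizontal edges of $K$ is a proper convex combination of corners of types $a$ and $-a$. Any other input is a convex combination of extreme points which gives positive weight to some point with $|x|\ge b$.

Take a supporting line of $W$ at $\theta_dg(x)$. By separate affinity, equality holds in (12) for every choice of one extreme point from each of these combinations. Choose types different from $a$ for inputs 1 and 2, and types different from $-a$ for inputs 3 and 4. Then neither type occurs $d-1$ times, a contradiction. □

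### 4.3 Proof of Theorem 1.2

The lower bound is Proposition 3.3. Let $\epsilon\ge\beta_d$, so that every gate has output mean in $[-\theta_d,\theta_d]$. Equip this interval with the metric

$$\operatorname{dist}(x,x')=\Big|\int_x^{x'}\frac{dy}{W(y)}\Big|.$$

Its diameter $\ell_0$ is finite, and $|x-x'|\le\operatorname{dist}(x,x')$.

Suppose that $\operatorname{dist}(x_i,x_i')\le\ell$ for all $i$, where $\ell>0$. We claim that, for every gate $g$,

$$\operatorname{dist}\big(\theta g(x),\theta g(x')\big)\le\frac\theta{\theta_d}\,\ell\qquad\text{and}\qquad\operatorname{dist}\big(\theta g(x),\theta g(x')\big)<\ell.\tag{13}$$

Move each $x_i$ to $x_i'$ at constant speed in this metric, during one unit of time. Then $(x_i,\dot x_i/\ell)\in K$ at all times. Since $W(\theta_dg)\le W(\theta g)$, Proposition 4.6 bounds the speed of $\theta g(x)$ by $\ell\theta/\theta_d$. This gives the first inequality. Each input is at a corner at most twice, so (12) is strict at all but finitely many times. This gives the second.

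For $k\ge0$, let $\ell_{k+1}$ be the largest output distance over all gates and all pairs of inputs at distances at most $\ell_k$. By (13), the sequence $\ell_k$ is nonincreasing and $\ell_k\le(\theta/\theta_d)^k\ell_0$. Suppose its limit $\ell$ were positive. By compactness, some gate would map inputs at distances at most $\ell$ to outputs at distance $\ell$, contradicting (13). Hence $\ell_k\to0$, also when $\theta=\theta_d$.

Let $f$ depend on $n\geq2$ variables, and choose $k$ with $d^k<n\le d^{k+1}$. A formula of fan-in $d$ has at most $d^k$ leaves of depth at most $k$. So one of the $n$ variables occurs at none of these leaves. Choose two assignments which differ only in this variable and give different values of $f$.

Leaves of depth at most $k$ have the same value under both assignments, so we absorb them into their gates. We pad every gate to $d$ inputs with dummy inputs of mean $0$. At each gate of depth $k$, the two output means are at distance at most $\ell_0$. By induction, the two means at the root are at distance at most $\ell_k$.

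If the formula is correct with probability at least $1/2+\delta$ on both assignments, these two means differ by at least $4\delta$. Thus $\delta\le\ell_k/4$, which proves all the remaining claims. □

**Remark:** The same proof applies when each gate has its own noise level in $[\beta_d,1/2]$.

## 5 Periodic Trees

**Proof of Theorem 1.3:** Since $m'$ increases on $[0,1/d]$, we have $m(1/d)>m(0)+\mu_d/d=0$. Hence $0<\tilde a<1/d$, and $\Lambda_d>\mu_d$.

We describe the bit sent by a vertex with label $\sigma$ by its conditional mean $c+\delta\sigma$, where $|c|+|\delta|\le1$.

*Part 1.* Use the rule $-g_1$ in every copy of $T$. Suppose that all leaves of a copy send bits with parameters $(c,\delta)$, and let $\sigma_1,\dots,\sigma_d$ be their labels. Given its label $\sigma$, the root of the copy sends a bit of mean

$$-\mathbf E\big[g_1(c+\delta\sigma_1,\dots,c+\delta\sigma_d)\mid\sigma\big]=-A(c,\delta)-\sigma B(c,\delta).$$

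Here $A$ and $B$ are polynomials with $|A|+|B|\le1$. The polynomial $A$ is even in $\delta$ and nondecreasing in $c$, and $B$ is odd in $\delta$. Moreover,

$$A(c,0)=m(c),\qquad B(c,\delta)=\theta^hm'(c)\,\delta+O(\delta^3).$$

The equation $c+A(c,\delta)=0$ has the solution $\tilde a$ at $\delta=0$, and its left side has $c$-derivative at least $1$. So the solution extends continuously to $c(\delta)$, up to a first $\bar\delta>0$ with $|c(\bar\delta)|=1-\bar\delta$.

At $\bar\delta$ we have $B\le1-|A|=\bar\delta$. For small positive $\delta$ we have $B(c(\delta),\delta)>\delta$, because $\Lambda_d\theta^h>1$. Hence $B(c(\delta),\delta)=\delta$ for some $\delta>0$.

For this $\delta$ and $c=c(\delta)$, one period maps $(c,\pm\delta)$ to $(c,\mp\delta)$. Let each leaf of $T_n$ send a bit with parameters $(c,(-1)^n\delta)$. The root then sends its label with probability $(1+\delta)/2$, for every $n$.

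*Part 2.* For $d=2$ we have $\tilde a=\sqrt5-2$ and $\Lambda_2=\sqrt5-1$. Let $\mathsf H$ be the binary entropy function, in bits. We use Boppana's inequality ([1]; see also [2, 3]):

$$p\,\mathsf H(q)+q\,\mathsf H(p)\le(\sqrt5-1)\,\mathsf H(pq)\qquad\text{for }p,q\in[0,1].$$

Put $U(x)=\mathsf H((1+x)/2)$. We claim that for every $g:\{-1,1\}^2\to[-1,1]$ and every $x\in(-1,1)^2$,

$$U(x_1)|\partial_1g(x)|+U(x_2)|\partial_2g(x)|\le\Lambda_2\,U(g(x)).\tag{14}$$

For AND, up to negations of inputs and output, this is Boppana's inequality. For literals and constants it is trivial. These are all the threshold functions of two bits.

For any other $g$, let $\alpha-\kappa z$ be the tangent to the concave function $\Lambda_2U(z)$ at $z=g(x)$. Let $\delta_i=U(x_i)\operatorname{sign}\partial_ig(x)$. By (3), $\sum_i\delta_i\partial_ig(x)+\kappa g(x)$ is the expectation of $g(X)$ times an affine function of $X$. With $\delta_i$ and $\kappa$ fixed, it is therefore maximized by a threshold function. For a threshold function it is at most $\alpha$. This proves (14).

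Now use the metric $dx/U(x)$. For a vertex $v$ whose bit has parameters $(c,\delta)$, the conditional means given the label of its parent are $c\pm\theta\delta$. Let $D(v)$ be the distance between them. Since $U(x)\ge1-|x|$, we always have $D(v)\le2\theta/(1-\theta)$. Since $1/U$ is convex, $D(v)$ is at most $\theta$ times the distance between $c-\delta$ and $c+\delta$.

Integrate (14) as in Section 4.3, absorbing children with $\delta=0$ into the rule. This shows that the distance between $c-\delta$ and $c+\delta$ is at most $\Lambda_2\max_wD(w)$, where $w$ ranges over the children of $v$. Thus the advantage at the root of $T_n$ is $O((\Lambda_2\theta)^n)$. Finally, $\Lambda_2\theta=1$ exactly when $\epsilon=(3-\sqrt5)/8$. □

## 6 Discussion

### 6.1 The Shape of the Weight

For odd $d$ and $\theta=1/\mu_d$, the analogue of (12) holds with the tent $W(x)=1-|x|$. Its extreme points are unbiased bits and constants, and the inequality comes down to $\mathbf E|S\pm1|=\mu_d$ for $d$ unbiased bits. This gives the upper bound of [7, 8] above the critical noise.

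For even $d$ the critical signal is biased, and the peak of the tent splits into two corners. Start with all inputs of $g_1$ at the corner $(a,1-a^2)$. Moving one input along the slanted edge of $K$ moves the output along the horizontal edge, and conversely. This exchange determines the value $b=1-da$.

### 6.2 Reconstruction with One Bit

We proved that $\Lambda_d$ is optimal only on the binary tree. We conjecture that $\Lambda_d\theta=1$ is the critical condition for one-bit algorithms on the $d$-ary tree for every even $d$. The proof of Theorem 1.3 would extend if one had a concave weight satisfying the $d$-input version of (14). The weight $W$ does not serve, because broadcast noise does not keep the means away from $\pm1$.

We also do not know whether, once biased rules are allowed, the critical noise on a periodic tree still depends only on $d$ and $h$.

### 6.3 Circuits

Theorem 1.2, together with [5, 7, 8, 14], gives the critical noise for formulas of every fan-in. Our upper bound uses the independence of the inputs to each gate, so it does not apply to circuits. For circuits, Evans and Schulman [6] proved that reliable computation fails when $d\theta^2<1$. Can a circuit of even fan-in $d$ tolerate more noise than $\beta_d$?
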